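# Learning Convex Polytopes with an Optimal Number of Membership Queries of Optimal Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact learning of a convex polytope in $\mathbf R^d$ from membership queries and one interior point. Suppose the target has $k$ facets and $v$ vertices, and is defined by inequalities with $\beta$-bit integer coefficients. Goldberg and Kwek learn it with $O(\mathcal B(kd+v))$ queries of precision $\mathcal B$, where their bound $\mathcal B$ is of order at least $d^4\beta^3$.

We determine both resources up to lower order terms. Let $N$ be the number of admissible inequalities, so that $\log N=(d+1)\beta+O(d)$. Our learner never errs, asks $v+k(\log N+O(\log\log N))$ queries in expectation, and uses precision $(1+o(1))(d\beta+\frac d2\log d)$. A deterministic version has the same query bound and loses a constant factor in precision. Both run in polynomial time apart from a vertex enumeration step, which the earlier algorithm also needs. We prove that the precision cannot be improved, even for parallelotopes, and that the leading constants of both terms in the query bound are optimal.

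## 1 Introduction

### 1.1 The Main Result

An unknown bounded convex polytope $P\subset\mathbf R^d$, $d\ge2$, is to be identified exactly. The learner may ask membership queries (MQs) of the form "is $x\in P$?" for rational $x$. The *precision* of a query is the largest number of bits in a numerator or denominator of a coordinate of $x$.

As in Goldberg and Kwek [GK00], the learner is given an interior point, which serves as the origin, and a bound $M\ge3$ on the coefficients. Thus $P$ is defined by inequalities $a\cdot x\le b$ with
$$(a,b)\in\mathcal H=\{-M,\dots,M\}^d\times\{1,\dots,M\}.$$
Let $\mathcal P(d,M)$ be the class of these polytopes. The learner does not know the number $k$ of facets or the number $v$ of vertices. Put
$$\beta=\log M,\qquad N=|\mathcal H|=M(2M+1)^d,\qquad \Delta=(M\sqrt d)^d .$$
Logarithms are binary. Implied constants are absolute unless $d$ is declared fixed, and $o(1)$ refers to $N\to\infty$, whether through $d$, $M$ or both. A *zero-error* learner may use random bits, but its output is always correct.

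Our main result (Theorem 9) is a zero-error learner with the bounds in the second row below.

| | Number of MQs | Precision |
|---|---|---|
| [GK00, Theorem 9] | $O(\mathcal B(kd+v))$ | $\mathcal B$, of order at least $d^4\beta^3$ |
| Zero-error learner | $v+k(\log N+O(\log\log N))$, expected | $(1+o(1))\log\Delta$ |
| Deterministic learner | $v+k(\log N+O(\log\log N))$ | $O(\log\Delta)$ |
| Lower bounds (Section 4) | $v+(1-o(1))\,k\log N$, on explicit families | $\log\Delta-5d$ |

So a vertex costs one query, and a facet costs $1+o(1)$ queries for each bit of its description. If every facet involves at most $\sigma$ variables, the total drops to $v+O(k\sigma(\beta+\log d))$.

The running time is polynomial in $d,\beta,k,v$, apart from requests for an unvisited vertex of the current hypothesis. The algorithm of [GK00] makes the same requests, and Theorem 10 of that paper shows that vertex enumeration cannot be avoided. We do not solve that problem in general. The requests take polynomial time for simple targets, for simplicial targets, and in fixed dimension.

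### 1.2 Earlier Work on Reconstructing Polytopes

#### 1.2.1 Probes That Return Real Numbers

Dobkin, Edelsbrunner and Yap [DEY86] determine a polytope with $O(v+dk)$ finger probes. Gritzmann, Klee and Westwater [GKW95] treat probes along rays from an interior point. A probe returns an exact boundary point, so it carries far more than the one bit of an MQ. Our outer loop, which inspects the vertices of a circumscribed hypothesis, comes from this literature and from [GK00].

#### 1.2.2 Finding a Hyperplane with Membership Queries

When each halfspace has its own oracle, $O(d\beta)$ queries per halfspace suffice in the model of [CGT26, TG26]. See [HKLM20] for the related point location problem. For an intersection, a negative answer does not say which inequality is violated. Bacchiocchi *et al.* [BBC+24] face this difficulty when learning best-response regions of Stackelberg games with finite precision. Their bound charges $\tilde O(d^7\beta)$ queries to each hyperplane. Lee, Sidford and Vempala [LSV18] use random perturbation to obtain *approximate* separation from $\tilde O(d)$ MQs.

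Exact separation in polynomial time goes back to Grötschel, Lovász and Schrijver [GLS88]. Their lexicographic perturbation technique, combined with binary search, can be made to find a facet with $O(d(\beta+\log d))$ queries. We have not seen this bound stated, but we regard it as the baseline to beat. We remove its $\log d$ term and reach the optimal leading constant. With unlimited time this would be easy, since one could sort all $N$ candidates along a generic ray. The difficulty is to do it in polynomial time and at optimal precision.

#### 1.2.3 Sizes of Integer Weights

The determinant argument in Lemma 8 is that of Muroga, Toda and Takasu [MTT61]; see also [FT87, EHK+19]. Our precision lower bound adapts the Fourier-triangular constructions of Håstad [Hås94] and Alon and Vu [AV97]; see also [BHPS21]. Other borrowed tools are the alphabetic code of Gilbert and Moore [GM59], an isolation argument in the style of Klivans and Spielman [KS01], and Barvinok's lattice point counting algorithm [Bar94].

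### 1.3 How Much Precision the Oracle Needs

Goldberg and Kwek ask what can be learned when queries have only slightly more precision than the target. For polytopes and MQs alone, we locate the threshold. Precision $\log\Delta+O(\log d)$ suffices, with no increase in our query bound. Below $\log\Delta-5d$, there are two parallelotopes that no number of queries can distinguish. The required precision is therefore
$$d\beta+\tfrac d2\log d\pm O(d).$$

## 2 Lemmas for Finding a New Facet

Throughout, $\|\cdot\|$ is the maximum norm. Call $a/b$ the *normal* of the inequality $a\cdot x\le b$, and let $C$ be the set of normals of the facets of $P$. Define
$$g(x)=\max_{c\in C}c\cdot x,\qquad A(x)=\{c\in C: c\cdot x=g(x)\}.$$
Then $P=\{x:g(x)\le1\}$, and $0<g(x)\le dM\|x\|$ for $x\ne0$. The normals in $A(x)$ are *active* at $x$.

Let $F\subseteq C$ be the set of normals found so far, and put
$$g_F(x)=\max_{c\in F\cup\{0\}}c\cdot x,\qquad P_F=\{x:g_F(x)\le1\},\qquad \varphi=g-g_F .$$
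The function $\varphi$ is nonnegative, positively homogeneous and $2dM$-Lipschitz. If $\varphi(x)>0$, then no normal active at $x$ is in $F$.

Distinct fractions with denominators at most $M$ differ by at least $M^{-2}$. Hence for integer $x$, either $\varphi(x)=0$ or $\varphi(x)\ge M^{-2}$.

A *witness* is a vector $u\in\mathbf Z^d$ with $\|u\|\le\Delta$ and $\varphi(u)>0$. This section turns a witness into a new normal. We begin with the questions that one MQ can answer.

**Lemma 1** *Let $y\in\mathbf Z^d$, and let $\theta$ be a fraction with denominator at most $M^2$. At most one MQ, of precision $\log(1+\|y\|)+O(\beta+\log d)$, decides whether $g(y)\le\theta$.*

**Proof:** The answer is known if $y=0$, $\theta\le0$ or $\theta\ge dM\|y\|$. Otherwise query $y/\theta$. Its numerators and denominators are at most $dM^3\|y\|$ in absolute value. □

Let $K=3M^3$. For an interval $I$ of $\ell$ coordinates, let $w_I$ have entries $K^{\ell-1},\dots,K,1$ on $I$ and $0$ elsewhere.

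**Lemma 2** *(1) Let $x,w$ be nonzero integer vectors, with $g(x)$ known, and let $\theta$ have denominator at most $M$. At most one MQ, of precision $\log\|x\|+\log\|w\|+O(\beta+\log d)$, decides whether $\max_{c\in A(x)}c\cdot w\le\theta$.*

*(2) For normals $c,c'$ of pairs in $\mathcal H$, the numbers $c\cdot w_I$ and $c'\cdot w_I$ compare as the restrictions of $c$ and $c'$ to $I$ do in lexicographic order. In particular, they are equal only if the restrictions are equal.*

**Proof:** (1) Let $L=2dM^3\|w\|$. An inactive $c\in C$ has $c\cdot x\le g(x)-M^{-2}$, so $c\cdot(Lx+w)\le Lg(x)-dM\|w\|$. Every active $c$ gives at least this value. Therefore
$$g(Lx+w)=Lg(x)+\max_{c\in A(x)}c\cdot w,$$
and Lemma 1 applies.

(2) Suppose the first difference has weight $K^i$. It contributes at least $K^i/M^2$ in absolute value. The later coordinates contribute at most $2MK^i/(K-1)<K^i/M^2$. □

We will chain several binary searches. The following form makes their costs telescope.

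**Lemma 3** [GM59] *Let $S$ be a nonempty finite set whose elements carry known real keys, and let $y$ be an unknown real. There is a search that asks questions "$y\le\theta$?", with $\theta$ a key, and returns a key $y'$. If $y$ is a key, then $y'=y$. In every case it asks at most $\log(|S|/|S'|)+2$ questions, where $S'$ is the set of elements with key $y'$.*

**Proof:** See Appendix A. □

Computing $g(u)$ for a witness $u$ by ordinary binary search could already cost $\log\Delta$ queries, before any coefficient is read. Instead we round $u$ at many scales, and look for a scale at which the gap $\varphi$ has just become visible. We also arrange the last few coordinates of the rounded point $x$ so that the value $a\cdot x$ replaces the corresponding coefficients of $a$.

Renumber the coordinates so that $|u_d|=\|u\|$, and let $\hat u=u/\|u\|$. Put $s=\min(d,4)$ and $h=d-s$. The first $h$ coordinates of a vector are its *head*, and the last $s$ are its *tail*. Let $B$ be the power of two with $2M<B\le4M$, and set
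$$\Lambda=\lceil\log N\rceil,\qquad J=\kappa\Lambda^4B^{s-2},\qquad R=6dM^2J,\qquad t_0=(s-1)\log B,$$
where $\kappa$ is a sufficiently large absolute integer constant. Let $T$ be the least integer with $2^T>2dM^3J\Delta$. Then $t_0\le T$. Since $d\beta\le\Lambda$, we have $T=O(\Lambda^2+\log\kappa)$, and we fix $\kappa$ so that $T+1\le\kappa\Lambda^2$.

Given offsets $\xi_1,\dots,\xi_h\in\{0,\dots,J-1\}$, define integer vectors $x^t$, for $t_0\le t\le T$, as follows.

- For $j\le h$, let $x^t_j=\lfloor2^t\hat u_j\rfloor+\xi_j$.
- For $1\le i<s$, let $x^t_{h+i}$ be an odd multiple of $B^{i-1}$ nearest to $2^t\hat u_{h+i}$.
- Let $x^t_d=2^t\hat u_d=\pm2^t$.

Then
$$\|x^t-2^t\hat u\|\le J,\qquad \log\|x^t\|\le\log\Delta+O(\beta+\log d). \tag{1}$$

**Lemma 4** *(1) For each $t$, a vector $a\in\{-M,\dots,M\}^d$ is determined by its head and by $a\cdot x^t$.*

*(2) Choose the offsets independently and uniformly. With probability at least $1-1/\Lambda$, for every $t$, all normals active at $x^t$ have the same head.*

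**Proof:** (1) Let $\delta\ne0$ be the difference of two such vectors with equal heads, and let $\delta_{h+i}$ be its first nonzero entry. If $i=s$, then $\delta\cdot x^t\ne0$ is clear. If $i<s$, all later coordinates of $x^t$ are divisible by $B^i$, so
$$\delta\cdot x^t\equiv\delta_{h+i}\,x^t_{h+i}\pmod{B^i}.$$
This residue is nonzero, because $0<|\delta_{h+i}|<B$ and $x^t_{h+i}$ is an odd multiple of $B^{i-1}$.

(2) We may assume $h>0$, so that $s=4$ and $J\ge4\kappa\Lambda^4M^2$. Fix $t$ and $j\le h$, and condition on all offsets except $\xi_j$. As a function of the $j$th coordinate, $g$ is convex and piecewise linear. It has at most $M(2M+1)\le3M^2$ possible slopes, and so fewer than $3M^2$ breakpoints. Two active normals can differ in coordinate $j$ only at a breakpoint. A union bound over $t$ and $j$ bounds the failure probability by $3M^2d(T+1)/J\le1/\Lambda$. □

**Lemma 5** *For any offsets, $O(\log\Lambda)$ MQs suffice to find a point $x=x^t$ with $\varphi(x)>0$, and a rational $\gamma_0$, such that*
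$$|a\cdot x-b\gamma_0|\le R\quad\text{for all }(a,b)\in\mathcal H\text{ with }a/b\in A(x).$$

**Proof:** By Lemma 1 with $\theta=g_F(x^t)$, one query decides whether $\varphi(x^t)>0$. By (1) and the choice of $T$,
$$\varphi(x^T)\ge\frac{2^T}{M^2\Delta}-2dMJ>0.$$

If $\varphi(x^{t_0})>0$, take $x=x^{t_0}$ and $\gamma_0=0$. Here $\|x\|\le B^{s-1}+J\le5MJ$, so $|a\cdot x|\le R$.

Otherwise, bisect on $t$, keeping $\varphi=0$ at the lower end and $\varphi>0$ at the upper end. No monotonicity is needed. After $O(\log T)$ queries we have a $t$ with $\varphi(x^{t-1})=0<\varphi(x^t)$. Take $x=x^t$ and $\gamma_0=g_F(x)$. Since $\|x-2x^{t-1}\|\le3J$ and $\varphi(2x^{t-1})=0$, we get $\varphi(x)\le6dMJ$. For active $a/b$, it follows that $a\cdot x-b\gamma_0=b\varphi(x)\in(0,R]$. □

The next lemma is the core of the algorithm.

**Lemma 6** *Let $1\le r\le d$. Given a witness, a zero-error procedure finds a normal in $C\setminus F$ with*
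$$\log N+O(r+\log\log N)$$
*expected MQs. On every run, each query has precision at most $\log\Delta+O(d\beta/r+\log d)$. The expected time is polynomial in $d,\beta,|F|$.*

**Proof:** Split the head into intervals $I_1,\dots,I_r$ of length at most $\lceil d/r\rceil$. An empty interval is skipped below, with $S_i=S_{i-1}$. One *attempt* has five steps.

**Step 1.** Draw random offsets, and obtain $x$ and $\gamma_0$ from Lemma 5. Let $S$ be the set of integer tuples $(b,m,a_1,\dots,a_h)$ with
$$1\le b\le M,\qquad |m-b\gamma_0|\le R,\qquad |a_j|\le M .$$
The *code* of a pair $(a,b)\in\mathcal H$ is $(b,a\cdot x,a_1,\dots,a_h)$. Distinct pairs have distinct codes by Lemma 4(1). Every pair with an active normal has its code in $S$ by Lemma 5. Since $R=O(\Lambda^5M^s)$,
$$|S|\le M(2R+1)(2M+1)^h=O(\Lambda^5N). \tag{2}$$

**Step 2.** Search $S$ as in Lemma 3, with key $m/b$ and unknown $g(x)$, answering the questions by Lemma 1. The unknown is a key, so we learn $g(x)$. Let $S_0$ be the set of tuples with this key.

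**Step 3.** For $i=1,\dots,r$, search $S_{i-1}$ with key $a\cdot w_{I_i}/b$, which depends only on the head of $a$. The unknown is $\max_{c\in A(x)}c\cdot w_{I_i}$, and Lemma 2(1) answers the questions. Let $y_i$ be the returned key, and let $S_i$ be the set of tuples in $S_{i-1}$ with that key.

**Step 4.** For each $i$, check by Lemma 2(1) that
$$\max_{c\in A(x)}c\cdot w_{I_i}\le y_i\qquad\text{and}\qquad\max_{c\in A(x)}c\cdot(-w_{I_i})\le-y_i .$$
If a check fails, start a new attempt.

**Step 5.** Let $S^*$ be the set of pairs in $\mathcal H$ whose codes lie in $S_r$, and let $I$ be the tail. Search $S^*$ with key $a\cdot w_I/b$ and unknown $\max_{c\in A(x)}c\cdot w_I$. Output $a/b$ for a pair with the returned key.

We first show that the output is correct. If Step 4 is passed, then every active $c$ has $c\cdot w_{I_i}=y_i$ for all $i$. Hence every pair with an active normal lies in $S^*$, and the unknown of Step 5 is a key. By Lemma 2(2), the output has the same head as every active normal, and the same tail as one of them. So it is active. It is not in $F$ because $\varphi(x)>0$.

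Suppose next that all active normals have the same head. By induction on $i$, the codes of their pairs lie in $S_{i-1}$, the $i$th unknown of Step 3 is a key, and $y_i$ equals it. So Step 4 is passed. By Lemma 4(2), the expected number of attempts is at most $1+2/\Lambda$.

Since $|S^*|\le|S_r|$, any attempt, successful or not, asks at most
$$O(\log\Lambda)+\Big(\log\frac{|S|}{|S_0|}+2\Big)+\sum_{i=1}^r\Big(\log\frac{|S_{i-1}|}{|S_i|}+2\Big)+2r+\big(\log|S_r|+2\big)$$
queries. By (2), this is $\log N+O(r+\log\Lambda)$. Multiplying by $1+2/\Lambda$ preserves this bound.

Every weight vector used has $\log\|w\|=O(d\beta/r)$. The precision bound therefore follows from (1) and Lemmas 1 and 2. The sets searched are exponentially large, but Appendix A shows how to carry out each search in polynomial time. □

**Lemma 7** *Given a witness, a deterministic polynomial time procedure finds a normal in $C\setminus F$ with $\log N+O(\log\log N)$ MQs of precision $O(\log\Delta)$.*

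**Proof:** Make one attempt with $r=1$ and all offsets zero. Omit Step 4, and use $I=\{1,\dots,d\}$ in Step 5.

Let $c^*$ be the lexicographically largest active normal. By Lemma 2(2), it attains the unknown maximum in both Step 3 and Step 5. Thus Step 3 finds its head, its pairs lie in $S^*$, and Step 5 returns $c^*$. The queries are counted as before. Their precision is $\log\Delta+O(d\beta)=O(\log\Delta)$. □

In small dimension, the precision of any query can be lowered after the query is chosen.

**Lemma 8** *Given $z\in\mathbf Q^d$, one can compute a point $z'$ of precision $\log\Delta+O(\log d)$ that satisfies exactly the same inequalities from $\mathcal H$. The time is $d^{O(d)}$ times a polynomial in $\beta$ and the size of $z$.*

**Proof:** Let $n=d+1$, $\bar z=(z,1)$ and $E=\{-M,\dots,M\}^n$. Define a polyhedron $Z\subset\mathbf R^n$ by the constraints
$$e\cdot y\ge1\quad(e\in E,\ e\cdot\bar z>0),\qquad e\cdot y\ge0\quad(e\in E,\ e\cdot\bar z=0).$$
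It contains a large multiple of $\bar z$. It has a vertex, since each unit vector or its negative occurs as a constraint. As $E=-E$, the numbers $e\cdot y$ and $e\cdot\bar z$ have the same sign for all $y\in Z$ and $e\in E$.

Let $y$ be a vertex. By Cramer's rule and Hadamard's inequality, a positive multiple of $y$ is an integer vector of norm at most $n^{n/2}M^d\le2\sqrt n\,\Delta$. Its last coordinate is positive, so $z'=(y_1,\dots,y_d)/y_n$ has the required properties.

Separation over $Z$ amounts to two integer programs in $n$ variables. These take time $n^{O(n)}$ times a polynomial [Kan87]. A vertex of a pointed rational polyhedron with known coefficient bounds can be found in polynomial time from a separation oracle [GLS88, Section 6.5]. □

## 3 Learning the Polytope

The algorithm is shown in Figure 1. The procedure $\mathrm{facet}(u)$ is that of Lemma 6 or Lemma 7. For bounded $P_F$, the procedure $\mathrm{nextvertex}(F,V)$ returns a vertex of $P_F$ outside $V$, or reports that none exists. It asks no queries.

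```
Learn
1.  F = ∅, V = ∅
2.  while P_F is unbounded
3.      find an integer u ≠ 0 with g_F(u) = 0 and ‖u‖ ≤ Δ
4.      F = F ∪ {facet(u)}
5.  while nextvertex(F, V) returns a vertex z
6.      if z ∈ P (one MQ) then V = V ∪ {z}
7.      else let q be the least common denominator of z
8.           F = F ∪ {facet(qz)}
9.  return P_F
```

Figure 1: The learner.

By Cramer's rule and Hadamard's inequality, a nonsingular $d\times d$ system with integer entries bounded by $M$ has a solution $u/q$ with $u$ integral, $\|u\|\le\Delta$ and $1\le q\le\Delta$. We use this fact twice.

In line 3, one of the $2d$ polytopes
$$\{y:\ g_F(y)=0,\ \|y\|\le1,\ y_j=\epsilon\},\qquad 1\le j\le d,\quad \epsilon=\pm1,$$
is nonempty. Linear programming finds a vertex of it, and clearing denominators gives $u$. Since $g(u)>0$, this is a witness.

In line 6, the query has precision $\log\Delta+O(1)$. If the answer is negative, then $g(z)>1\ge g_F(z)$, so $qz$ is a witness.

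Each call to facet adds a new member of $C$, so there are at most $k$ calls. A vertex of $P_F$ that lies in $P$ is a vertex of $P$ and of every later hypothesis. Line 6 therefore receives at most $v$ positive answers and at most $k$ negative ones. At the end, $P_F$ is bounded, contains $P$, and has all its vertices in $P$. Hence $P_F=P$.

Call a learner *efficient* if it makes at most $v+k+1$ calls to nextvertex and otherwise runs in (expected) time polynomial in $d,\beta,k,v$.

**Theorem 9** *An efficient zero-error learner identifies every $P\in\mathcal P(d,M)$ with an expected number of MQs at most*
$$v+k\big(\log N+O(\log\log N)\big), \tag{3}$$
*and on every run its queries have precision at most*
$$(1+o(1))\big(d\beta+\tfrac d2\log d\big).$$
*An efficient deterministic learner attains (3) in the worst case with precision $O(\log\Delta)$. It attains (3) with precision $\log\Delta+O(\log d)$ if its running time may be multiplied by $d^{O(d)}$.*

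**Proof:** The deterministic statements follow from the discussion above and Lemma 7, with Lemma 8 applied to every query for the last one.

For the first statement, use that last learner if $d^d\le\beta$. The factor $d^{O(d)}$ is then polynomial in $\beta$. Otherwise use Lemma 6 with $r=\lceil\log d\rceil=O(\log\log N)$. This gives (3), with precision $(1+O(1/\log d))\log\Delta$. In the range $\beta<d^d$, we have $d\to\infty$ whenever $N\to\infty$. □

We leave open whether an efficient deterministic learner can attain (3) with precision $(1+o(1))\log\Delta$ for all $d$ and $M$.

The hypotheses need not be simple or simplicial when the target is. We therefore check that the usual enumeration methods [Dye83, BFM98] still apply.

**Observation 10** *If $d$ is fixed, or the target is simple or simplicial, then every call to nextvertex in Figure 1 takes polynomial time.*

**Proof:** For fixed $d$, try all $d$-subsets of $F$. If $V=\emptyset$, use linear programming.

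If $P$ is simple, each $z\in V$ lies on exactly $d$ facets of $P_F$. Its $d$ neighbours in $P_F$ are found by ratio tests. Either some such neighbour is outside $V$, or $V$ contains all vertices, since the graph of $P_F$ is connected.

If $P$ is simplicial, then for each facet $G$ of $P_F$, the set $G\cap V$ lies among the vertices of one facet of $P$. So $\mathrm{conv}(G\cap V)$ is empty or a simplex, and is described by $O(d)$ computable inequalities. Optimizing each of them over $G$ either finds a new vertex or proves that $G=\mathrm{conv}(G\cap V)$. □

Since Lemma 5 costs only $O(\log\log N)$ queries, the method also benefits from sparsity.

**Corollary 11** *If every facet normal is known to have at most $\sigma$ nonzero entries, an efficient deterministic learner needs only $v+O(k\sigma(\beta+\log d))$ MQs, of precision $O(\log\Delta)$.*

**Proof:** In Lemma 7, keep only the tuples of $S$ with at most $\sigma$ nonzero head entries. Then $|S|\le M(2R+1)(2dM+1)^\sigma$, and $\log R=O(\beta+\log d)$. Appendix A covers the running time. □

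## 4 Lower Bounds on Precision and Queries

We start with precision.

**Theorem 12** *The class $\mathcal P(d,M)$ contains two distinct parallelotopes that agree on all points of precision less than $\log\Delta-5d$.*

**Proof:** Split the coordinates into groups whose sizes $n_1,n_2,\dots$ are distinct powers of two. In a group of size $2^\mu$, index the coordinates by the subsets $X$ of $\{1,\dots,\mu\}$. For each such subset $\alpha$, define the linear forms
$$\zeta_\alpha=(-1)^{|\alpha|}\sum_{X\supseteq\alpha}x_X,\qquad W_\alpha=\sum_X(-1)^{|X\cap\alpha|}x_X .$$
The forms $\zeta_\alpha$ are linearly independent, being triangular in the coordinates. Expanding $(1-2)^{|X\cap\alpha|}$ gives
$$W_\alpha=\sum_{\gamma\subseteq\alpha}2^{|\gamma|}\zeta_\gamma .$$

List the forms group by group, and within a group by increasing $|\alpha|$. Call them $\zeta_1,\dots,\zeta_d$ and $W_1,\dots,W_d$, and let $\omega_i$ be the corresponding number $2^{|\alpha|}$. Then $W_i$ equals $\omega_i\zeta_i$ plus a nonnegative combination of $\zeta_1,\dots,\zeta_{i-1}$. At most one $n_l$ lies in each interval $(d/2^{i+1},d/2^i]$, so
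$$\log\prod_i\omega_i=\sum_l\frac{n_l}2\log n_l\ \ge\ \frac d2\log d-\frac d2\sum_{i\ge0}\frac{i+1}{2^i}=\frac d2\log d-2d .$$

Put $\lambda_1=\zeta_1$, and $\lambda_i=\zeta_i-(M-1)W_{i-1}$ for $i\ge2$. These forms are independent, and their coefficients are integers bounded by $M$. For $\tau\in\{M-1,M\}$, let
$$P_\tau=\{x:\ -1\le\lambda_1\le\tau,\ \ |\lambda_i|\le1\text{ for }i\ge2\}.$$

At a point $x\in P_M\setminus P_{M-1}$ we have $W_1=\zeta_1>M-1$. By induction, for $i\ge2$,
$$\zeta_i\ge(M-1)W_{i-1}-1\ge(M-2)W_{i-1}\ge1,\qquad W_i\ge\omega_i\zeta_i .$$
Hence $d\|x\|\ge W_d\ge(M/3)^d\prod_i\omega_i\ge\Delta/12^d$. Some numerator of $x$ therefore has at least $\log\Delta-5d$ bits. □

The obstruction does not depend on large coordinates. Take the forms $\lambda_i$ on the first $d-1$ variables, and consider the polytope
$$\{x:\ \|x\|\le1,\ \ \lambda_i\ge2x_d-1\text{ for all }i\}$$
with and without the inequality $2x_d\le1$. The two versions differ, since the forms are independent. At a point of their difference, put $\varepsilon=2x_d-1>0$. The same induction gives $d\ge W_{d-1}\ge\varepsilon(M-1)^{d-2}\prod_i\omega_i$. The denominator of $x_d$ is at least $1/\varepsilon$, so it has at least $\log\Delta-2\beta-O(d)$ bits.

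For the query bounds we use the usual counting principle. A zero-error learner for a finite family $\mathcal F$ asks at least $\log|\mathcal F|$ expected queries on some member, because for fixed random bits the answer sequences form a prefix code.

**Lemma 13** *Let $U\ge1$, $0<\eta<1/2$, $M\ge8U/\eta$ and $\|p\|\le U$. The number of normals $c$ of pairs in $\mathcal H$ with $\|c-p\|\le\eta$ has logarithm at least $\log N-O(d\log(U/\eta)+\log\beta)$.*

**Proof:** By Chebyshev's estimates, there are $\Omega(M/(U\beta))$ primes $b$ with $M/(4U)<b\le M/(2U)$. For each of them, $4\le2\eta b<b$. So at least $2\eta b-2\ge\eta M/(4U)$ integers $a_j$ satisfy $|a_j-bp_j|\le\eta b$ and are not divisible by $b$. They obey $|a_j|\le2Ub\le M$. The fractions $a_j/b$ are in lowest terms, so all these choices give distinct normals. Finally, $\log N\le(d+1)\beta+2d$. □

The next theorem shows that the cost per facet in (3) is optimal whenever $k=N^{o(1)}$, for all relative sizes of $d$ and $M$.

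**Theorem 14** *Let $k\ge d+1$. Every zero-error learner for the members of $\mathcal P(d,M)$ with at most $k$ facets asks, on some target, an expected number of MQs at least*
$$k\Big(\log N-O\big(\sqrt{\log N\,\log k}\big)\Big).$$

**Proof:** A set of normals defines a bounded polytope with one facet for each normal if the normals are in convex position and their hull has the origin in its interior. We give two families of such sets.

**Family 1.** We obtain $\log|\mathcal F|\ge k(\log N-O(d\log k+\log\beta))$. This is vacuous if $M<8k^2$, so assume otherwise. For $0\le i<k$, let $\vartheta_i=2\pi i/k$, and let $p_i$ consist of the first $d$ entries of
$$(\cos\vartheta_i,\ \sin\vartheta_i,\ \cos2\vartheta_i,\ \sin2\vartheta_i,\ \dots).$$
Choose any normals $c_i$ with $\|c_i-p_i\|\le k^{-2}$.

Since $d<k$, Fourier orthogonality gives $\sum_ip_i\cdot w=0$ and $\sum_i(p_i\cdot w)^2\ge k/2$ for every Euclidean unit vector $w$. Hence $\max_ip_i\cdot w>1/(\sqrt2k)\ge\sqrt d/k^2$, and so $\max_ic_i\cdot w>0$. The origin is therefore interior to the hull.

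Also $1-\cos(2\pi/k)\ge8/k^2>2\sqrt2/k^2$. So among the chosen normals, $c_i$ alone maximizes the inner product with $(\cos\vartheta_i,\sin\vartheta_i,0,\dots,0)$. This proves convex position, and shows that different choices give different polytopes. Lemma 13 gives the count.

**Family 2.** We obtain $\log|\mathcal F|\ge k(\log N-O(\beta+\log k))$. Let $n=2+\lceil(\log k)/\beta\rceil$, so that $n\beta=O(\beta+\log k)$. The bound is vacuous if $d<2n$, so assume $d\ge2n$. Let $k'=k$ if $k=d+1$ or $k$ is even, and $k'=k-1$ otherwise.

The normals will be the rows of a $k'\times d$ matrix with entries in $\{-M,\dots,M\}$, rank $d$ and zero column sums. These conditions put the origin in the interior of their hull.

We fix the first $n$ columns so as to force convex position. If $k'=d+1$, convex position is automatic, and any independent zero-sum columns will do. Otherwise, some sphere of positive radius about the origin contains at least $(2M)^n/(nM^2)\ge k$ points of $\{-M,\dots,M\}^n$. This set of points is invariant under signed permutations, so it spans $\mathbf R^n$. Choose $k'/2$ antipodal pairs from it, including a basis, as the first $n$ entries of the rows.

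Now choose columns $j=n+1,\dots,d-n$ in turn. Zero is the most frequent column sum, so there are at least $(2M+1)^{k'-1}/k$ zero-sum columns. The span of the earlier columns contains at most $(2M+1)^{j-1}\le(2M+1)^{k'-1}/(2k)$ of them. Complete the matrix to rank $d$ with differences of unit vectors. Each polytope arises from at most $k!$ matrices, so
$$\log|\mathcal F|\ge(d-2n)\big((k-2)\log(2M+1)-\log 2k\big)-k\log k .$$
Since $d<k$, this is the stated bound.

We may assume $k\le N$, as the theorem is vacuous otherwise. Take the larger family. Its loss per facet is
$$O\big(\min(d\log k,\beta)+\log k+\log\beta\big)=O\big(\sqrt{\log N\,\log k}\big).\qquad\square$$

The two terms of (3) can also be forced on the same target, so that they must be added.

**Theorem 15** *Let $Q$ be a simple polytope with the origin in its interior, with $k_0$ facets and $v_0$ vertices. Suppose its facet coefficients and vertex coordinates are integers bounded by $M_0$, and $M\ge32(dM_0)^3$. Let $0\le j\le v_0$, $k=k_0+j$ and $v=v_0+(d-1)j$. Every zero-error learner for the members of $\mathcal P(d,M)$ with at most $k+1$ facets asks, on some target with $k$ facets and $v$ vertices, an expected number of MQs at least*
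$$v+(k-k_0)\big(\log N-O(d\log(dM_0)+\log\beta)\big).$$

**Proof:** Put $U=dM_0$. For a vertex $z$ of $Q$, let $a_z\cdot x\le b_z$ be the sum of the $d$ facet inequalities tight at $z$. The slack $\ell_z(x)=b_z-a_z\cdot x$ is zero at $z$ and at least $1$ at every other vertex. Define the cap
$$D_z=\{x\in Q:\ell_z(x)<1/2\}.$$
Any expression of a point of $D_z$ as a convex combination of vertices gives $z$ weight more than $1/2$. So the caps are pairwise disjoint.

Let $p_z=a_z/(b_z-\frac14)$, so that $\|p_z\|\le U$. The function $p_z\cdot x-1$ is greater than $1/(4U)$ at $z$, and less than $-1/(4U)$ on $Q\setminus D_z$. Hence every normal $c$ with $\|c-p_z\|\le1/(4U^2)$ satisfies $c\cdot z>1$, and $c\cdot x<1$ on $Q\setminus D_z$. Adding $c\cdot x\le1$ truncates $z$ inside its cap. It creates one facet and replaces $z$ by $d$ vertices.

Fix $j$ vertices, and let $\mathcal F$ consist of all polytopes obtained by truncating each of them in this way. By Lemma 13,
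$$\log|\mathcal F|\ge j\big(\log N-O(d\log U+\log\beta)\big).$$

On any member of $\mathcal F$, the learner must query each of the other $v_0-j$ caps. Otherwise it would receive the same answers from a target with one more truncation. Every member of $\mathcal F$ answers these queries positively, so the remaining queries alone must identify the member. On some target, the expected total is therefore at least
$$v_0-j+\log|\mathcal F|=v-dj+\log|\mathcal F|.\qquad\square$$

For example, let $Q=[-1,1]^d$, with $\log d=o(\beta)$, $d=o(k)$ and $k\le2^d$. The lower bound is then $v+(1-o(1))k\log N$. This matches (3) whichever term dominates. We also obtain the query complexity of several familiar classes.

**Corollary 16** *The optimal worst-case number of MQs, for deterministic or zero-error learners, is*

1. *$(1+o(1))(d+1)\log N$ for simplices;*
2. *$(1+o(1))(d+1)k\beta$ for polytopes with at most $k$ facets, if $d\in\{2,3\}$ and $d<k\le M^{o(1)}$;*
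3. *$\Theta(k^{\lfloor d/2\rfloor}+k\beta)$ for polytopes with at most $k$ facets, if $d$ is fixed, $k>d$ and $M\ge k^{c_0}$ for a suitable constant $c_0$.*

*Each bound is attained deterministically in polynomial time.*

**Proof:** The upper bounds follow from Theorem 9 and Observation 10, using $v=O(k^{\lfloor d/2\rfloor})$ in fixed dimension [McM70]. Theorem 14 gives all the lower bounds except the term $k^{\lfloor d/2\rfloor}$.

For that term we may assume $k$ is large. Apply Theorem 15 with $j=0$ to a product of $\lfloor d/2\rfloor$ copies of the polygon with vertices $(i,2i^2-1)$, $-1\le i\le n-2$, where $n=\lfloor(k-3)/\lfloor d/2\rfloor\rfloor$. If $d$ is odd, include a factor $[-1,1]$. This product is simple, has fewer than $k$ facets and $\Omega(k^{\lfloor d/2\rfloor})$ vertices, and has $M_0=O(k^2)$. □

## Appendix A: Weighted Binary Search on an Implicit Set

**Proof of Lemma 3:** Let $y_1<\dots<y_p$ be the distinct keys, with multiplicities $\mu_1,\dots,\mu_p$. Put
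$$\pi_i=\frac{\mu_1+\dots+\mu_{i-1}+\mu_i/2}{|S|}.$$
Let $i^*$ be the least index with $y\le y_{i^*}$, or $p$ if there is none. For $i<p$, we have $i^*\le i$ exactly when $y\le y_i$. So for any $\rho$, at most one question decides whether $\pi_{i^*}\le\rho$.

Bisect $(0,1]$ until the interval containing $\pi_{i^*}$ contains no other $\pi_i$, and return $y_{i^*}$. Every other $\pi_i$ is more than $\mu_{i^*}/(2|S|)$ away from $\pi_{i^*}$. The search therefore stops within
$$\lceil\log(2|S|/\mu_{i^*})\rceil\le\log(|S|/\mu_{i^*})+2$$
steps. □

**Lemma 17** *Each search in Lemmas 6 and 7 and in Corollary 11 can be carried out in time polynomial in $d$ and $\beta$, with no further queries.*

**Proof:** By Lemma 2(2), the order of the keys in each search is the lexicographic order of a list of ratios. The list is $m/b$ in Step 2, and $(a_j/b)_{j\in I}$ for the relevant interval $I$ in Steps 3 and 5.

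Consider an element of the set being searched whose first few ratios have prescribed values and whose next ratio is below, or at most, a given rational. Call the number of such elements a *prefix count*.

Prefix counts suffice to run the search. They determine the ratios of the element of any given rank, one ratio at a time, by binary search over fractions of bounded numerator and denominator [GK00, Lemma 3]. They also give the multiplicity of its key and the number of elements with smaller keys, and hence its value $\pi_i$. A binary search on ranks then finds the largest $i$ with $\pi_i\le\rho$, and its predecessor. This yields both the next question and the stopping test.

It remains to compute a prefix count. Let $q$ be the least common denominator of all prescribed ratios, including those fixed by earlier searches in the attempt. Then $b=qb'$ for an integer $b'$. Every entry with a prescribed ratio is a known integer multiple of $b'$, so its range constraints are linear inequalities in $b'$. Every unrestricted head entry contributes a factor $2M+1$.

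In Steps 2 and 3, the remaining variables are $b'$ and one further entry. In Step 5 they are $b'$ and at most four tail entries, subject also to the linear equation $a\cdot x=b\,g(x)$. In both cases we must count the integer points of a rational polytope of dimension at most five, given by data of polynomial size. Integer points of rational polytopes of fixed dimension can be counted in polynomial time [Bar94].

For Corollary 11, count separately according to whether the next head entry is negative, zero or positive. If $n$ head entries are unrestricted and $\sigma'$ more of them may be nonzero, replace the factor $(2M+1)^n$ by $\sum_{i\le\sigma'}\binom ni(2M)^i$. □
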